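\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{A Short Proof of the Optimal Recovery Guarantee of Orthogonal Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal least squares (OLS) recovers a sparse vector by selecting one column of the sensing matrix at a time. For matrices with unit $\ell_2$-norm columns, Kim, Wang, and Shim found the largest constant $C_K$ such that the restricted isometry condition $\delta_{K+1}<C_K$ ensures recovery of all $K$-sparse vectors in $K$ iterations. We give a short, self-contained proof of their theorem. It combines one triangle inequality with one isometry estimate for the original matrix, and needs no isometry estimate for projected matrices. The same computation covers every $K\ge2$ and gives the threshold in the form
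\[
C_K=\frac{1}{\sqrt{K+\left(1-\min\{1,K/4\}\right)^2}},
\]
which explains its exceptional values at $K=2$ and $K=3$.
\end{abstract}

\section{Introduction}

Orthogonal least squares (OLS)~\cite{chen,rebollo} is a greedy method for finding a vector $\m{x}\in\mathbb{R}^n$ with at most $K$ nonzero entries from
\begin{equation}
\m{y}=\m{A}\m{x},\qquad \m{A}\in\mathbb{R}^{m\times n}.
\end{equation}
It keeps a list of columns of $\m{A}$, and each iteration appends the column that gives the best least squares fit to $\m{y}$. Table~\ref{tab:ols} specifies the algorithm, in the notation of Section~\ref{sec:pre}.

\begin{table}[t]
\centering
\caption{OLS With $K$ Iterations}\label{tab:ols}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
\textbf{Input} & $\m{A}$, $\m{y}$, $K$.\\
\textbf{Start} & $S^0=\emptyset$, $\m{r}^0=\m{y}$.\\
\textbf{For} & $k=0,\dots,K-1$:\\
& $s^{k+1}=$ the smallest $i$ minimizing $\|\m{P}^\perp_{S^k\cup\{i\}}\m{y}\|_2$;\\
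& $S^{k+1}=S^k\cup\{s^{k+1}\}$;\\
& $\m{x}^{k+1}=\arg\min_{\supp(\m{u})\subseteq S^{k+1}}\|\m{y}-\m{A}\m{u}\|_2$;\\
& $\m{r}^{k+1}=\m{y}-\m{A}\m{x}^{k+1}=\m{P}^\perp_{S^{k+1}}\m{y}$.\\
\textbf{Output} & $S^K$, $\m{x}^K$.\\
\hline
\end{tabular}
\end{table}

Guarantees for OLS are commonly stated through the restricted isometry property (RIP)~\cite{candes}. The RIP constant $\delta_K$ of $\m{A}$ is the least $\delta\ge0$ such that every $K$-sparse $\m{u}$ satisfies
\begin{equation}\label{eq:rip}
(1-\delta)\|\m{u}\|_2^2\le\|\m{A}\m{u}\|_2^2\le(1+\delta)\|\m{u}\|_2^2 .
\end{equation}
For matrices with unit $\ell_2$-norm columns, Wang and Li~\cite{wangli} proved exact recovery in $K$ iterations when $\delta_{K+1}<1/(\sqrt K+2)$. Wen, Wang, and Zhang~\cite{wen} relaxed this to $\delta_{K+1}<1/\sqrt{K+1}$. Kim, Wang, and Shim~\cite{kim} then obtained the condition
\begin{equation}\label{eq:cond}
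\delta_{K+1}<C_K=
\begin{cases}
1, & K=1,\\
(K+\frac14)^{-1/2}, & K=2,\\
(K+\frac1{16})^{-1/2}, & K=3,\\
K^{-1/2}, & K\ge4,
\end{cases}
\end{equation}
and showed that $C_K$ cannot be increased.

Their proof is the simplest one known to us.\footnote{Our comparisons and lemma numbers refer to the preprint~\cite{kim}. The same authors have a journal article on this result~\cite{kimj}, whose text we have not consulted.} At each iteration it compares a lower bound on the best score of a correct column with an upper bound on the scores of the incorrect ones. Each score is normalized by the length of a projected column. These lengths are carried through RIP estimates for a projected matrix, with one argument for $K\in\{2,3\}$ and another for $K\ge4$.

The aim of this paper is a proof without those estimates. For an index $j$ outside the support $S$ of $\m{x}$, we study only the vector $\m{A}_S^\dagger\m{a}_j$, which does not depend on the iteration. The argument has two steps.
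\begin{enumerate}
\item If $j$ is the first incorrect selection and the residual is still nonzero, then the triangle inequality gives $\|\m{A}_S^\dagger\m{a}_j\|_1\ge1$.
\item Under~\eqref{eq:cond}, one use of the RIP gives $\|\m{A}_S^\dagger\m{a}_j\|_2<1/\sqrt K$, and hence $\|\m{A}_S^\dagger\m{a}_j\|_1<1$.
\end{enumerate}
The inequality $\max_{j\notin S}\|\m{A}_S^\dagger\m{a}_j\|_1<1$ is Tropp's exact recovery condition (ERC) for orthogonal matching pursuit (OMP)~\cite{tropp}. Its sufficiency for OLS, which is the conclusion of the first step, is due to Soussen, Gribonval, Idier, and Herzet~\cite{soussen}. Our contribution is a short direct proof of each step. The proofs rely on no cited result.

\section{Preliminaries}\label{sec:pre}

We use the following notation.
\begin{itemize}
\item $\m{e}_i$ is the $i$-th standard basis vector, $\m{a}_i=\m{A}\m{e}_i$, and a prime denotes transposition.
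\item $\m{A}_J$ consists of the columns $\m{a}_i$, $i\in J$.
\item $\m{Id}$ is an identity matrix and $\m{1}\in\mathbb{R}^K$ is the all-ones vector.
\item $\m{P}_J$ projects orthogonally onto $\spn(\m{A}_J)$, and $\m{P}_J^\perp=\m{Id}-\m{P}_J$.
\item When $\m{A}_J$ has independent columns, $\m{A}_J^\dagger\m{w}$ is the coefficient vector of $\m{P}_J\m{w}$ in those columns. By~\eqref{eq:rip}, independence holds if $|J|\le K+1$ and $\delta_{K+1}<1$.
\item $\theta=\min\{1,K/4\}$.
\end{itemize}
Substituting $\theta=\frac12,\frac34,1$, we see that
\begin{equation}\label{eq:CK}
C_K^{-2}=K+(1-\theta)^2\qquad(K\ge2).
\end{equation}

We need three lemmas. The first is the familiar inner product form of the RIP.

\begin{lemma}\label{lem:rip}
If $\m{u}$ and $\m{v}$ are supported in a common set $J$ with $|J|\le K+1$, then
\[
|\ip{\m{u}}{\m{v}}-\ip{\m{A}\m{u}}{\m{A}\m{v}}|\le\delta_{K+1}\|\m{u}\|_2\|\m{v}\|_2 .
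\]
\end{lemma}

\begin{proof}
By~\eqref{eq:rip}, the symmetric matrix $\m{Id}-\m{A}_J'\m{A}_J$ has spectral norm at most $\delta_{K+1}$.
\end{proof}

The second lemma contains all that we need to know about the selection rule.

\begin{lemma}\label{lem:step}
Let $\m{A}$ have unit $\ell_2$-norm columns, let $\m{A}_S$ have independent columns, and let $\m{y}\in\spn(\m{A}_S)$. If $S^k\subseteq S$ and $\m{r}^k\ne\m{0}$, then $j=s^{k+1}$ satisfies $j\notin S^k$ and
\[
\|\m{A}_S^\dagger\m{a}_j\|_1\ge1 .
\]
\end{lemma}

\begin{proof}
Write $T=S^k$ and $\m{r}=\m{r}^k$. The index $j$ maximizes the gain $d_i=\|\m{r}\|_2^2-\|\m{P}^\perp_{T\cup\{i\}}\m{y}\|_2^2$. This gain is the squared length of the projection of $\m{r}$ onto the span of $\m{P}_T^\perp\m{a}_i$. Since $\ip{\m{r}}{\m{P}_T^\perp\m{a}_i}=\ip{\m{r}}{\m{a}_i}$, we have
\begin{equation}\label{eq:gain}
\ip{\m{r}}{\m{a}_i}^2=d_i\|\m{P}_T^\perp\m{a}_i\|_2^2
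\end{equation}
for all $i$, including those with $\m{P}_T^\perp\m{a}_i=\m{0}$. The nonzero vector $\m{r}\in\spn(\m{A}_S)$ cannot be orthogonal to every column. Hence $d_j>0$, and in particular $j\notin T$.

Consider the $(m+1)\times m$ matrix
\[
\m{B}=\begin{bmatrix}\m{r}'/\sqrt{d_j}\\ \m{P}_T\end{bmatrix}.
\]
By~\eqref{eq:gain}, every column of $\m{A}$ satisfies
\[
\|\m{B}\m{a}_i\|_2^2=\frac{d_i}{d_j}\|\m{P}_T^\perp\m{a}_i\|_2^2+\|\m{P}_T\m{a}_i\|_2^2\le1,
\]
with equality for $i=j$. The rows of $\m{B}$ lie in $\spn(\m{A}_S)$, so $\m{B}=\m{B}\m{P}_S$. Writing $\m{P}_S\m{a}_j=\sum_{i\in S}z_i\m{a}_i$, we obtain
\begin{equation}\label{eq:tri}
1=\|\m{B}\m{a}_j\|_2=\Big\|\sum_{i\in S}z_i\m{B}\m{a}_i\Big\|_2\le\sum_{i\in S}|z_i|,
\end{equation}
as claimed.
\end{proof}

\begin{remark}
Lemma~\ref{lem:step} is essentially the sufficiency part of~\cite[Theorem~2]{soussen}. The proof there introduces an ERC for each iteration, derives a recursion between consecutive iterations, and deduces a monotonicity property~\cite[Lemmas~2 and~7]{soussen}. Our proof follows Tropp's argument for OMP~\cite{tropp}, which amounts to~\eqref{eq:tri} with a multiple of $\m{r}'$ in place of $\m{B}$. The additional block $\m{P}_T$ absorbs the normalization that distinguishes OLS from OMP, so no recursion is needed.
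\end{remark}

The third lemma concerns only the matrix $\m{A}$.

\begin{lemma}\label{lem:erc}
Let $\m{A}$ have unit $\ell_2$-norm columns and satisfy~\eqref{eq:cond}. If $1\le|S|\le K$ and $j\notin S$, then
\[
\|\m{A}_S^\dagger\m{a}_j\|_2<\frac1{\sqrt K}.
\]
\end{lemma}

\begin{proof}
For $K=1$ and $S=\{i\}$, the left-hand side is $|\ip{\m{a}_i}{\m{a}_j}|\le\delta_2<1$ by Lemma~\ref{lem:rip}.

Let $K\ge2$. Let $\m{z}\in\mathbb{R}^n$ be the vector supported in $S$ with $\m{A}\m{z}=\m{P}_S\m{a}_j$, and suppose that $K\|\m{z}\|_2^2\ge1$. Since $\theta/K\le\frac14$, there are real numbers $\alpha,\beta$ with $\alpha+\beta=1$ and $\alpha\beta=\theta/K$. Put
\[
\m{u}=\m{z}-\alpha\m{e}_j,\qquad \m{v}=\m{z}-\beta\m{e}_j .
\]
As $\m{a}_j$ is a unit vector and $\m{A}\m{z}$ is an orthogonal projection of it,
\begin{align*}
\ip{\m{A}\m{u}}{\m{A}\m{v}}&=\|\m{A}\m{z}\|_2^2-\ip{\m{A}\m{z}}{\m{a}_j}+\alpha\beta=\alpha\beta,\\
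\ip{\m{u}}{\m{v}}&=\|\m{z}\|_2^2+\alpha\beta .
\end{align*}
Thus Lemma~\ref{lem:rip} gives $\|\m{z}\|_2^2\le\delta_{K+1}\|\m{u}\|_2\|\m{v}\|_2$. By our supposition,
\[
\|\m{u}\|_2^2=\|\m{z}\|_2^2+\alpha^2\le(1+K\alpha^2)\|\m{z}\|_2^2,
\]
and likewise for $\m{v}$ and $\beta$. Therefore
\begin{align}
1&\le\delta_{K+1}^2(1+K\alpha^2)(1+K\beta^2)\nonumber\\
&=\delta_{K+1}^2\big(K(\alpha+\beta)^2+(1-K\alpha\beta)^2\big)\label{eq:squares}\\
&=\delta_{K+1}^2/C_K^2,\nonumber
\end{align}
where the last equality is~\eqref{eq:CK}. This contradicts~\eqref{eq:cond}.
\end{proof}

\begin{remark}
Line~\eqref{eq:squares} shows where the constants in~\eqref{eq:cond} come from. One would like to cancel the second square by taking $\alpha\beta=1/K$. Two real numbers with sum $1$ have product at most $\frac14$, so this is possible exactly when $K\ge4$. Otherwise the least value of that square is $(1-K/4)^2$, which is $\frac14$ for $K=2$ and $\frac1{16}$ for $K=3$.
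\end{remark}

\begin{remark}
Testing the RIP on combinations of $\m{e}_j$ and a vector supported in $S$ is a known device. Mo~\cite{mo} used it for OMP, and it underlies~\cite[Lemma~4]{wen} as well as both main cases of~\cite{kim}. In those arguments the vector is the signal or its unrecovered part. We use $\m{z}$ instead, which also appears in the proof of~\cite[Lemma~3]{wen}, where it serves to bound the length of a projected column. With this choice and $\alpha+\beta=1$, all terms of $\ip{\m{A}\m{u}}{\m{A}\m{v}}$ that depend on $\m{A}$ cancel.
\end{remark}

\section{Exact Recovery With OLS}

We now prove the two theorems of~\cite{kim}, beginning with the recovery guarantee.

\begin{theorem}[Kim, Wang, and Shim]\label{thm:suff}
Suppose that the columns of $\m{A}\in\mathbb{R}^{m\times n}$ have unit $\ell_2$-norm and that $\delta_{K+1}<C_K$. Then, for every $\m{x}\in\mathbb{R}^n$ with at most $K$ nonzero entries, OLS applied to $\m{y}=\m{A}\m{x}$ returns $\m{x}^K=\m{x}$.
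\end{theorem}

\begin{proof}
Let $S=\supp(\m{x})$, and suppose that $S^k\subsetneq S$. Then $\m{r}^k\ne\m{0}$, because the columns of $\m{A}_S$ are independent. For every $j\notin S$, Lemma~\ref{lem:erc} gives
\[
\|\m{A}_S^\dagger\m{a}_j\|_1\le\sqrt K\,\|\m{A}_S^\dagger\m{a}_j\|_2<1 .
\]
Hence $s^{k+1}\in S\setminus S^k$ by Lemma~\ref{lem:step}. Starting from $S^0=\emptyset$, we conclude that $S=S^{|S|}\subseteq S^K$. Since $\m{A}_{S^K}$ has independent columns, $\m{x}$ is the unique solution of the last least squares problem.
\end{proof}

The whole proof consists of this paragraph and Lemmas~\ref{lem:rip}--\ref{lem:erc}, and it works for any way of breaking ties. For comparison, the proof in~\cite{kim} imports the RIP of projected matrices~\cite[Lemma~1]{li} and a lower bound on the best correct score~\cite[Proposition~2]{wen}. It then bounds the incorrect scores by~\cite[Lemma~4]{kim} when $K\ge4$, and by a separate computation when $K\in\{2,3\}$. None of these four ingredients is needed here.

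For completeness we also prove optimality. The counterexamples are those of~\cite{kim}, which extend examples in~\cite{wen} and~\cite{moshen}. The parameter $\theta$ lets us write the three families of~\cite{kim} as one.

\begin{theorem}[Kim, Wang, and Shim]\label{thm:nec}
Let $K\ge1$ and $C_K\le\delta^*<1$. There are a matrix $\m{A}$ with unit $\ell_2$-norm columns and $\delta_{K+1}=\delta^*$, and a $K$-sparse vector $\m{x}$, such that OLS applied to $\m{y}=\m{A}\m{x}$ returns $\m{x}^K\ne\m{x}$.
\end{theorem}

\begin{proof}
Since $C_1=1$, we have $K\ge2$. Define
\[
\m{x}=\begin{bmatrix}0\\ \m{1}\end{bmatrix},\qquad
\m{E}=\begin{bmatrix}
0&\sqrt{\theta/K}\,\m{1}'\\[2pt]
\sqrt{\theta/K}\,\m{1}&\frac{1-\theta}{K-1}(\m{Id}-\m{1}\m{1}')
\end{bmatrix}.
\]
Then
\begin{equation}\label{eq:E}
\m{E}\m{e}_1=\sqrt{\theta/K}\,\m{x},\qquad
\m{E}\m{x}=\sqrt{K\theta}\,\m{e}_1-(1-\theta)\m{x}.
\end{equation}
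On the plane spanned by $\m{e}_1$ and $\m{x}$, the symmetric matrix $\m{E}$ has trace $\theta-1$ and determinant $-\theta$, so its eigenvalues there are $\theta$ and $-1$. On the orthogonal complement it acts as the scalar $\frac{1-\theta}{K-1}\in[0,1]$. Thus $\m{E}$ has spectral norm $1$. Its diagonal is zero, so $\m{A}=(\m{Id}+\delta^*\m{E})^{1/2}$ has unit $\ell_2$-norm columns and $\delta_{K+1}=\delta^*$.

By~\eqref{eq:gain}, the first iteration maximizes $|\ip{\m{y}}{\m{a}_i}|$. By~\eqref{eq:E},
\[
\ip{\m{y}}{\m{a}_i}=(\m{x}+\delta^*\m{E}\m{x})_i=
\begin{cases}
\delta^*\sqrt{K\theta}, & i=1,\\
1-\delta^*(1-\theta), & i\ge2 .
\end{cases}
\]
Both values are positive. Since $\theta=1$ or $K=4\theta$, formula~\eqref{eq:CK} gives $\sqrt{K\theta}+1-\theta=1/C_K$. The first value minus the second is therefore $\delta^*/C_K-1\ge0$. Hence $s^1=1$, where for $\delta^*=C_K$ we use the tie rule of Table~\ref{tab:ols}, as in~\cite{kim}. The remaining $K-1$ iterations cannot select all $K$ indices of $\supp(\m{x})$.
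\end{proof}

\begin{remark}
For $\delta^*=C_K$ and $S=\supp(\m{x})$, this example has $\m{A}_S^\dagger\m{a}_1=\m{1}/K$. That vector has $\ell_1$-norm $1$ and $\ell_2$-norm $1/\sqrt K$. So Lemma~\ref{lem:step} holds with equality, and the hypothesis of Lemma~\ref{lem:erc} cannot be relaxed to $\delta_{K+1}\le C_K$.
\end{remark}

\section{Conclusion}

We have reproved the optimal guarantee $\delta_{K+1}<C_K$ for OLS from two elementary facts about $\m{A}_S^\dagger\m{a}_j$. A first incorrect selection forces its $\ell_1$-norm to be at least $1$, while the RIP keeps its $\ell_2$-norm below $1/\sqrt K$. The different expressions for $C_K$ with $K\ge2$ all come from minimizing $(1+K\alpha^2)(1+K\beta^2)$ over real numbers with $\alpha+\beta=1$.

\end{document}
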